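# On parametric-rate and efficient estimation of the local Karhunen–Loève expansion of an irregularly sampled stationary Gaussian field

Claude

*Autonomous unpublished manuscript*

**Summary.** A stationary Gaussian field with an added linear trend is observed once, with measurement error, on $K$ congruent subdomains of $\mathbb R^d$. Existing bounds for the eigenfunctions of its local Karhunen–Loève expansion are of non-parametric order when each subdomain contains a bounded number of locations. We construct a quadratic estimate with mean-squared error $O(K^{-1})$ for each fixed positive eigenvalue and its eigenspace. The conditions are that the covariance function has Sobolev smoothness above $d/2$, that the covariance matrix has norm at most proportional to the sampling density, and that the lags between locations fill a fixed cube evenly at a sufficiently fine scale. Every Matérn field sampled at two uniform locations per subdomain of a growing cube is covered. Under stratified random sampling with bounded counts, a summable covariance and a positive error variance, a reweighted estimate of simple eigenpairs is asymptotically normal. The accompanying regression estimate is asymptotically equivalent to generalized least squares with the true covariance. If the spectral density is also positive, the eigenpair estimate attains the local asymptotic minimax bound.

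*Keywords*: Geostatistics; Karhunen–Loève expansion; Quadratic estimation; Semiparametric efficiency; Stationarity

## 1. Introduction

Geostatistical data usually consist of one realization of a random field, recorded with error at scattered locations. If no parametric covariance model is imposed, replication has to come from stationarity. The purpose of this paper is to determine how accurately this replication allows the principal components of the field on a subdomain to be estimated.

Chu *et al.* (2014) introduced the local Karhunen–Loève expansion for this problem. They treated $K$ congruent subdomains as dependent replicates, expanded $J$ eigenfunctions in $M$ basis functions and maximized a block likelihood. Their theorem 1 gives a local optimizer whose eigenvalues and eigenfunction coefficients have error
$$O_p(a_K),\qquad a_K=\{\bar n^2M\log(K)/K\}^{1/2},$$
where $\bar n$ bounds the number of locations in a subdomain. Under their conditions on $M$, the order of $a_K$ is at best $\{\log(K)/K\}^{4/9}$. The theorem assumes a known error variance, four derivatives of the eigenfunctions and a covariance that is nearly of rank $J$. It also requires a mixing coefficient at a fixed separation to vanish faster than every power of $K$.

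Related theory has been developed mainly for functional data. The argument of Chu *et al.* (2014) builds on Paul and Peng (2009), whose logarithmic factor was removed for independent curves by He *et al.* (2024). Zhang and Li (2022) treated spatially dependent curves, and Zhou *et al.* (2025) treated eigenfunctions of growing index. For sparse samples all these rates are non-parametric. For general covariance kernels this is unavoidable, although eigenvalues can be estimated at the parametric rate (Hall *et al.*, 2006). The sharpest statement known to us is due to Yan and Yao (2026). For a fixed eigenfunction of smoothness $s$ and $K$ curves observed at $n$ points each, their minimax squared error is $K^{-1}+(Kn)^{-2s/(2s+1)}$. For one realization of an isotropic field, Wang and Ghosh (2026) proved consistency of a sieve likelihood estimate of the covariance function.

These lower bounds, however, concern general kernels, whereas the geostatistical kernel depends only on the lag. We show that this removes the non-parametric term. Theorem 1 gives the rate $K^{-1/2}$ in any dimension, for covariance functions of Sobolev smoothness above $d/2$, under a bound on the covariance matrix and a condition on the spread of the lags. It needs no rank condition, mixing coefficient or knowledge of the error variance, and it allows repeated eigenvalues and growing indices. For simple eigenvalues, stratified random designs with bounded counts, a summable covariance and a positive error variance, theorem 2 gives the limit distribution of a reweighted estimate. Theorem 3 shows that this distribution is optimal when the spectral density is positive. Our estimates differ from the block likelihood estimate, and we make no new claim about the latter.

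Several ingredients are classical. Smoothing products of observations against their lags goes back at least to Masry (1983) and Hall and Patil (1994). Parametric rates for scalar spectral averages of irregularly sampled fields were obtained by Matsuda and Yajima (2009) and Subba Rao (2018), and efficiency for spectral functionals of Gaussian time series by Hasminskii and Ibragimov (1986). Cai *et al.* (2013) used the Fourier transform to control Toeplitz covariance estimates in operator norm. Our weights follow the principle of minimum variance quadratic estimation (Rao, 1971; Stein, 1987). The rounding of a pilot estimate is Le Cam's device (see van der Vaart (1998), section 5.7), and adaptive regression under an unknown stationary covariance originates with Hannan (1963). What we add is the parametric rate for the whole eigenfunction, together with the efficiency bound and its attainment at irregular locations.

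Section 2 sets out the model and Section 3 the estimates. Section 4 describes examples of covariance functions and designs. The results are stated in Section 5 and proved in Appendices A–E.

## 2. Random-field model

Let $R\subset\mathbb R^d$ be the union of non-overlapping translates $R_1,\dots,R_K$ of a compact set of positive volume. As in Chu *et al.* (2014), let
$$y(s)=x(s)^{\mathrm T}\beta_0+\varepsilon_1(s)+\varepsilon_2(s),\qquad s\in R. \tag{1}$$
Here $x(s)\in\mathbb R^p$ is non-random and $\varepsilon_1$ is a centred stationary Gaussian field with continuous covariance function $\gamma$. The errors $\varepsilon_2(s)$ are independent $N(0,\sigma^2)$ variables, independent of $\varepsilon_1$. All of $\beta_0$, $\gamma$ and $\sigma^2$ are unknown.

We observe model (1) at distinct locations $s_1,\dots,s_N$, of which $n_k$ lie in $R_k$, and put $n=N/K$. In matrix form $y=X\beta_0+e$ with $e\sim N(0,\Sigma_0)$. The *lags* are the vectors $h_{ii'}=s_i-s_{i'}$, $i\ne i'$, counted with multiplicity. We write $\|\cdot\|$ for Euclidean and Hilbert space norms, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_{\rm F}$ for the Frobenius or Hilbert–Schmidt norm.

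### 2.1. Local Karhunen–Loève expansion

For an even function $a$, let $\Gamma_a$ be the operator on $L^2(R_1)$ with kernel $a(s-s')$. The local expansion is determined by the eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $\varphi_j$ of $\Gamma=\Gamma_\gamma$.

Let $L^2_{\rm e}$ be the space of even functions in $L^2(\mathbb R^d)$. If $\varphi\in L^2(R_1)$ is extended by zero, then $\Gamma_a\varphi(s)=\int a(h)\varphi(s-h)\,\mathrm dh$. Regarded as a function of $a$, this is an integral operator from $L^2_{\rm e}$ to $L^2(R_1)$, and
$$\|a\mapsto\Gamma_a\varphi\|_{\rm F}^2\le\int_{R_1}\int\varphi(s-h)^2\,\mathrm dh\,\mathrm ds=|R_1|\,\|\varphi\|^2. \tag{2}$$
Inequality (2) is the source of the parametric rate. If an estimate of $\gamma$ has variance $O(K^{-1})$ in every direction, then the resulting estimate of $\Gamma\varphi$ has total variance $O(K^{-1})$, however many directions are fitted.

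### 2.2. Approximation of the covariance function

Let $\mathcal H=\mathbb R\times L^2_{\rm e}$. For a pair $u=(t,a)$, let $\Sigma(u)$ be the $N\times N$ matrix with diagonal entries $t$ and off-diagonal entries $a(h_{ii'})$. Then $\Sigma_0=\Sigma(\tau,\gamma)$, where $\tau=\gamma(0)+\sigma^2$.

Choose an integer $L$ with $R_1-R_1\subset D_L=[-L,L]^d$, and a number $b$ such that $1/b$ is an integer. Divide $D_L\setminus\{0\}$ into cubic *cells* of side $b$, allocating boundary points so that $-Q$ is a cell whenever $Q$ is. Let $\mathcal V_0$ consist of the even functions that vanish outside $D_L$ and are polynomials of degree at most $r$ on each cell. Put $\mathcal V=\mathbb R\times\mathcal V_0$. Its dimension $m$ is of order $(L/b)^d$.

## 3. Statistical inference

### 3.1. Constrained quadratic estimation

Let $\hat\beta$ be the ordinary least squares estimate and let $\hat e=y-X\hat\beta$. Let $\mathcal A$ be the space of symmetric matrices $A$ with $A_{ii'}=0$ whenever $s_i-s_{i'}\notin D_L$. Given a positive definite working matrix $S$ and a linear functional $\ell$ on $\mathcal V$, define
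$$A_S(\ell)=\arg\min\big[\operatorname{tr}(ASAS):A\in\mathcal A,\ \operatorname{tr}\{A\Sigma(v)\}=\ell(v)\text{ for all }v\in\mathcal V\big]. \tag{3}$$
The constraints can be met if $\Sigma(\cdot)$ is injective on $\mathcal V$, and $A_S(\ell)$ is then linear in $\ell$. Hence there is a unique $\hat u_S=(\hat\tau_S,\hat\gamma_S)\in\mathcal V$ with
$$\ell(\hat u_S)=\hat e^{\mathrm T}A_S(\ell)\hat e\qquad\text{for all }\ell. \tag{4}$$
If injectivity fails we put $\hat u_S=0$. For $S=I$, the function $\hat\gamma_I$ is simply the least squares polynomial fit of $\hat e_i\hat e_{i'}$ on $h_{ii'}$ within each cell.

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the positive eigenvalues of $\Gamma_{\hat\gamma_I}$, with orthonormal eigenfunctions $\hat\varphi_j$. A finite list is completed by zeros and arbitrary orthonormal functions. Throughout, the sign of an estimated or perturbed eigenfunction is chosen to make its inner product with $\varphi_j$ non-negative.

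For the random designs of Section 4, a choice that does not depend on the smoothness of $\gamma$ is
$$r=\lfloor d/2\rfloor,\qquad 1/b=\big\lceil\{K/\log^{d+2}(K)\}^{1/d}\big\rceil. \tag{5}$$
These cells are deliberately very small. The estimate $\hat\gamma_I$ is rough and need not be positive definite, and we use it only through its leading eigenpairs.

### 3.2. Pilot and reweighted estimates

Take integers $k_0\to\infty$ with $k_0^{2d}=o\{\log(K)\}$. Compute $\hat u_I$ with $r=0$, $L=k_0$ and $b=1/k_0$. Round its first component and its value on each cell to the nearest multiple of $K^{-1/4}$, and apply $\Sigma(\cdot)$ to obtain a matrix $\tilde S$. If this matrix is not positive definite, replace it by $I$.

Next compute $\hat\gamma_{\tilde S}$ with the choices (5) and $L=\lceil\log(K)\rceil$. Denote the eigenpairs of the corresponding operator by $(\tilde\lambda_j,\tilde\varphi_j)$. Finally, write $\hat\beta_S=(X^{\mathrm T}S^{-1}X)^{-1}X^{\mathrm T}S^{-1}y$ and put $\tilde\beta=\hat\beta_{\tilde S}$.

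## 4. Examples

### 4.1. Covariance functions

Let $\|a\|_{\mathcal W}=\sum_{z\in\mathbb Z^d}\sup_{z+(0,1)^d}|a|$, and let $\mathcal W$ be the space of continuous even functions for which this sum is finite. We call such functions *summable*.

A Matérn covariance of order $\nu>0$ decays exponentially and has a positive spectral density proportional to $(c+\|\omega\|^2)^{-\nu-d/2}$. It therefore belongs to $\mathcal W$ and to the Sobolev space $H^\alpha(\mathbb R^d)$ for every $\alpha<d/2+2\nu$. Thus smoothness above $d/2$ holds throughout the family, including the exponential model. The local expansion has infinitely many terms in all these cases.

### 4.2. Sampling designs

In a *stratified random design*, $K^{1/d}$ is an integer and the subdomains are the unit cubes of $R=[0,K^{1/d}]^d$, with $R_1=[0,1]^d$. Given the counts $n_k$, the locations are independent. Those in $R_k$ follow the translate of a density $g$ on $R_1$ with $0<g_-\le g\le g_+<\infty$. The density is unknown and need not be continuous. The design is independent of $\varepsilon_1$ and $\varepsilon_2$.

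If $n_k\le\bar n$ for all $k$, bounding the absolute row sums gives, almost surely,
$$\|\Sigma(t,a)\|_{\rm op}\le|t|+2^d\bar n\|a\|_{\mathcal W}. \tag{6}$$
This also holds for discontinuous $a$, since almost surely no lag has an integer co-ordinate.

## 5. Theoretical aspects

We begin with fixed locations and impose the following conditions, where $c_1,\dots,c_6$ are positive constants.

*Assumption 1.* For some $\alpha$ with $d/2<\alpha\le r+1$, $\|\gamma\|_{H^\alpha(D_L)}\le c_1$.

*Assumption 2.* $\|\Sigma_0\|_{\rm op}\le c_2n$.

*Assumption 3.* Every cell $Q$ contains at most $c_3Kn^2b^d$ lags, and every polynomial $\pi$ of degree at most $r$ satisfies
$$\sum_{h_{ii'}\in Q}\pi(h_{ii'})^2\ge c_4Kn^2\int_Q\pi^2 .$$

*Assumption 4.* The eigenvalues of $X^{\mathrm T}X/N$ lie in $[c_5,c_6]$.

For $n\ge1$, assumption 2 is implied by assumption 1(c) of Chu *et al.* (2014), and assumption 4 is their assumption 9. Assumption 1 replaces their smoothness and rank conditions. Assumption 3 plays the role of their design assumption 5 and can be checked from the locations. It also counts pairs in different subdomains. The two sets of hypotheses are therefore not formally nested.

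For a positive eigenvalue $\lambda$ of $\Gamma$, let $\mathcal J=\{j:\lambda_j=\lambda\}$ and let $\delta$ be the distance from $\lambda$ to the rest of the spectrum, which includes 0. Let $P$ and $\hat P$ be the orthogonal projections on the spans of $\{\varphi_j:j\in\mathcal J\}$ and $\{\hat\varphi_j:j\in\mathcal J\}$.

**Theorem 1.** Suppose that assumptions 1–4 hold, with $K\ge2$, $n\ge1$ and $Kb^d\ge1$. There is a constant $C_0$, depending only on $d,p,r,L,\alpha$ and $c_1,\dots,c_6$, such that $E\|\hat\beta-\beta_0\|^2\le C_0\|\Sigma_0\|_{\rm op}/N$ and
$$E\max_{j\in\mathcal J}(\hat\lambda_j-\lambda)^2+\delta^2E\|\hat P-P\|_{\rm F}^2\le C_0|\mathcal J|\,(K^{-1}+b^{2\alpha}) \tag{7}$$
for every positive eigenvalue with $\delta\ge C_0\{K^{-1/2}\log(K)+b^\alpha\}$. If $\mathcal J=\{j\}$, the bound also holds with $\|\hat\varphi_j-\varphi_j\|$ in place of $\|\hat P-P\|_{\rm F}$.

The right-hand side does not grow as the cells shrink, so $b$ can be taken as small as the hypotheses allow. Random designs allow cell volumes close to $1/K$.

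**Proposition 1.** Consider a stratified random design with $2\le\underline n\le n_k\le\bar n$, $\bar n=O(\underline n)$ and $\bar n=O(K^\kappa)$ for some $\kappa$. If $b\le\frac12$, $Kb^d/\log(K)\to\infty$ and $L=o(K^{1/d})$, then assumption 3 holds, with fixed $c_3$ and $c_4$, with probability tending to 1 uniformly in the counts. If $\gamma\in\mathcal W$, then assumption 2 holds.

Take such a design, a summable $\gamma$ satisfying assumption 1, a fixed $L$ and the choices (5), and let assumption 4 hold. Then $Kb^{2\alpha}\to0$. If $\lambda_1>\dots>\lambda_{J+1}$, theorem 1 applied conditionally on the design gives
$$\max_{j\le J}\big(|\hat\lambda_j-\lambda_j|+\|\hat\varphi_j-\varphi_j\|\big)=O_p(K^{-1/2}),$$
even with two locations per subdomain.

To compare this with Chu *et al.* (2014), let $\hat{\mathbf B}$ contain the coefficients of $\hat\varphi_1,\dots,\hat\varphi_J$ in their $M$ orthonormal basis functions. Their target $\mathbf B^*$ represents the eigenfunctions with error $O(M^{-4})$. Bessel's inequality gives $\|\hat{\mathbf B}-\mathbf B^*\|_{\rm F}=O_p(K^{-1/2}+M^{-4})$. This is $O_p(K^{-1/2})$ for every $M\ge K^{1/8}$, so the factors $\bar n$, $M^{1/2}$ and $\log^{1/2}(K)$ in $a_K$ all disappear.

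Theorem 1 also covers growing indices. If $\lambda_j$ is simple with a gap of order $j^{-\vartheta-1}$, the squared error of $\hat\varphi_j$ is $O_p(j^{2\vartheta+2}/K)$ as long as $j^{\vartheta+1}=o\{K^{1/2}/\log(K)\}$. For bounded $n$ this is the first of the two terms in the minimax rate of Yan and Yao (2026). Their second, non-parametric, term is absent.

For the limit distribution we need two further conditions.

*Assumption 5.* The design is stratified random, with counts $n_k$ that are independent and follow a fixed distribution on $\{2,\dots,\bar n\}$. Constant counts are allowed. Assumption 4 holds with probability tending to 1.

*Assumption 6.* We have $\sigma^2>0$ and $\gamma\in\mathcal W\cap H^\alpha(\mathbb R^d)$ for some $\alpha>d/2$. For a fixed $J$, $\lambda_1>\dots>\lambda_{J+1}$.

Put $\Omega(u)=\Sigma_0^{-1}\Sigma(u)\Sigma_0^{-1}$. The Fisher information per subdomain of the full Gaussian likelihood is
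$$I_K(u,v)=(2K)^{-1}\operatorname{tr}\{\Omega(u)\Sigma(v)\}.$$

**Proposition 2.** Under assumptions 5 and 6 there is an inner product $\mathcal I$ on $\mathcal H$, with norm equivalent to $\|\cdot\|$, such that $I_K(u,v)\to\mathcal I(u,v)$ in probability for all $u,v\in\mathbb R\times\mathcal W$.

Let $\theta=(\lambda_j,\varphi_j)_{j\le J}$ and $\tilde\theta=(\tilde\lambda_j,\tilde\varphi_j)_{j\le J}$, which are elements of $\mathcal G=\{\mathbb R\times L^2(R_1)\}^J$. Let $G_j$ be the inverse of $\lambda_j-\Gamma$ on the orthogonal complement of $\varphi_j$, with $G_j\varphi_j=0$. Define
$$Ta=\big(\langle\Gamma_a\varphi_j,\varphi_j\rangle,\ G_j\Gamma_a\varphi_j\big)_{j\le J},$$
and write $Tu=Ta$ for $u=(t,a)$. By inequality (2), $T$ is a Hilbert–Schmidt operator. Hence there is a centred Gaussian element $\mathbb G$ of $\mathcal G$ with
$$\operatorname{var}\langle\mathbb G,x\rangle=\sup_{0\ne u\in\mathcal H}\frac{\langle Tu,x\rangle^2}{\mathcal I(u,u)},\qquad x\in\mathcal G. \tag{8}$$

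**Theorem 2.** Under assumptions 5 and 6:

(a) $K^{1/2}(\tilde\theta-\theta)$ converges in distribution in $\mathcal G$ to $\mathbb G$, and none of the $2J$ components of $\mathbb G$ is almost surely zero;

(b) $N^{1/2}(\tilde\beta-\hat\beta_{\Sigma_0})\to0$ in probability, and $(X^{\mathrm T}\tilde S^{-1}X)^{1/2}(\tilde\beta-\beta_0)$ converges in distribution to $N(0,I_p)$.

Finally, let $\mathcal T$ be the space of real even functions whose Fourier transforms are infinitely differentiable with compact support. The spectral density of a summable $\gamma$ is continuous. If it is positive and $a\in\mathcal T$, then $\gamma+K^{-1/2}a$ is a covariance function for large $K$. Let $E_{K,a}$ and $\theta_{K,a}$ denote the expectation and the eigenpairs under this covariance, with everything else unchanged.

**Theorem 3.** Suppose that assumptions 5 and 6 hold and that the spectral density of $\gamma$ is positive everywhere. Let $\rho:\mathcal G\to[0,\infty)$ be continuous with convex symmetric sublevel sets. Every sequence of estimates $\check\theta$, even one that uses $\beta_0$, $\sigma^2$ and $g$, satisfies
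$$\sup_{\mathcal F}\ \liminf_{K\to\infty}\ \max_{a\in\mathcal F}E_{K,a}\,\rho\{K^{1/2}(\check\theta-\theta_{K,a})\}\ge E\rho(\mathbb G), \tag{9}$$
where $\mathcal F$ ranges over the finite subsets of $\mathcal T$. Under each of these local alternatives, $K^{1/2}(\tilde\theta-\theta_{K,a})$ converges in distribution to $\mathbb G$. Thus $\tilde\theta$ attains equality for every bounded $\rho$ of this kind.

In this setting neither the rate nor the limit distribution can be improved. The bound refers to the full likelihood, so it includes the information in the dependence between subdomains.

## Appendix A: Auxiliary results

The letters $C$ and $c$ denote positive constants that may change from line to line. The first lemma is a residual bound of the type of Davis and Kahan (1970).

**Lemma 1.** Let $\Delta$ be compact and self-adjoint with $\|\Delta\|_{\rm op}\le\delta/3$, and let hats refer to $\Gamma+\Delta$. Then
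$$\max_{j\in\mathcal J}|\hat\lambda_j-\lambda|\le\|\Delta P\|_{\rm F},\qquad\|\hat P-P\|_{\rm F}\le3\|\Delta P\|_{\rm F}/\delta .$$
If $\mathcal J=\{j\}$, then $\|\hat\varphi_j-\varphi_j\|\le\|\hat P-P\|_{\rm F}$ and, for $C$ depending only on $\delta$,
$$|\hat\lambda_j-\lambda_j-\langle\Delta\varphi_j,\varphi_j\rangle|+\|\hat\varphi_j-\varphi_j-G_j\Delta\varphi_j\|\le C\|\Delta\|_{\rm op}\|\Delta\varphi_j\|. \tag{10}$$

*Proof.* By Weyl's inequality, the $\hat\lambda_j$ with $j\in\mathcal J$ lie within $\delta/3$ of $\lambda$, and the rest of the spectrum of $\Gamma+\Delta$ is at distance at least $2\delta/3$. For $f$ in the range of $P$ we have $(\Gamma+\Delta-\lambda)f=\Delta f$, so $\|(I-\hat P)f\|\le3\|\Delta f\|/(2\delta)$. The projection bound follows from $\|\hat P-P\|_{\rm F}^2=2\|(I-\hat P)P\|_{\rm F}^2$.

Let $j\in\mathcal J$ maximize $|\hat\lambda_j-\lambda|$. Choose a unit $f$ in the range of $P$ that is orthogonal to $\hat\varphi_{j'}$ for all other $j'\in\mathcal J$. Then $\|\Delta f\|\ge|\hat\lambda_j-\lambda|$, which gives the eigenvalue bound.

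In the simple case put $w=\hat\varphi_j-\varphi_j$ and $\epsilon=\hat\lambda_j-\lambda_j$. The sign convention gives $\|w\|^2\le2-2\langle\hat\varphi_j,\varphi_j\rangle^2=\|\hat P-P\|_{\rm F}^2$, whatever the size of $\Delta$. The eigenequation reads
$$(\lambda_j-\Gamma)w+\epsilon\varphi_j=\Delta\varphi_j+(\Delta-\epsilon)w,$$
and its last term has norm at most $6\|\Delta\|_{\rm op}\|\Delta\varphi_j\|/\delta$. Taking the inner product with $\varphi_j$ bounds the first term in inequality (10). Applying $G_j$ and using $\langle w,\varphi_j\rangle=-\|w\|^2/2$ bounds the second. ∎

In the rest of this appendix the locations are fixed. For symmetric $A$, put $Z(A)=\hat e^{\mathrm T}A\hat e-\operatorname{tr}(A\Sigma_0)$.

**Lemma 2.** We have $EZ(A)^2\le(2+2p)\|\Sigma_0\|_{\rm op}^2\|A\|_{\rm F}^2$. For $q\ge2$, $E|Z(A)|^q\le q^q\{EZ(A)^2\}^{q/2}$.

*Proof.* Write $\hat e=(I-P_X)e$, where $P_X$ projects on the columns of $X$. The covariance matrix of $\hat e$ has norm at most $\|\Sigma_0\|_{\rm op}$, so $\operatorname{var}Z(A)\le2\|\Sigma_0\|_{\rm op}^2\|A\|_{\rm F}^2$. Also
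$$EZ(A)=-\operatorname{tr}[A\{P_X\Sigma_0+(I-P_X)\Sigma_0P_X\}],$$
and the matrix in braces has squared Frobenius norm at most $2p\|\Sigma_0\|_{\rm op}^2$. The second claim follows from hypercontractivity: the $L^q$-norm of a polynomial of degree at most 2 in Gaussian variables is at most $q-1$ times its $L^2$-norm (Janson, 1997, chapter 5). ∎

Call a working matrix *admissible* if its eigenvalues lie in a fixed compact subset of $(0,\infty)$. The inner product $\langle A,A'\rangle_S=\operatorname{tr}(ASA'S)$ is then equivalent to the Frobenius inner product. For admissible $S$ and $S'$,
$$|\langle A,A'\rangle_S-\langle A,A'\rangle_{S'}|\le C\|S-S'\|_{\rm op}\|A\|_{\rm F}\|A'\|_{\rm F}. \tag{11}$$
Let $\mathcal N$ be the set of $A\in\mathcal A$ with $\operatorname{tr}\{A\Sigma(v)\}=0$ for all $v\in\mathcal V$. Then $A_S(\ell)$ is the unique feasible matrix in problem (3) that is $\langle\cdot,\cdot\rangle_S$-orthogonal to $\mathcal N$. Write $\|\ell\|$ for the norm of $\ell$ on $\mathcal V$, and put $\ell_\psi(t,a)=\int a\psi$.

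**Lemma 3.** Under assumption 3 with $n\ge1$,
$$\|A_I(\ell)\|_{\rm F}\le CK^{-1/2}\|\ell\|,\qquad\|A_I(\ell_\psi)\|_{\rm F}\le Cn^{-1}K^{-1/2}\|\psi\|.$$
For admissible $S$ and $S'$,
$$\|A_S(\ell)\|_{\rm F}\le C\|A_I(\ell)\|_{\rm F},\qquad\|A_S(\ell)-A_{S'}(\ell)\|_{\rm F}\le C\|S-S'\|_{\rm op}\|A_I(\ell)\|_{\rm F}.$$

*Proof.* Since $\Sigma(\mathcal V)\subset\mathcal A$, the minimum norm solution satisfies $\|A_I(\ell)\|_{\rm F}=\sup_{0\ne v\in\mathcal V}\ell(v)/\|\Sigma(v)\|_{\rm F}$. On $\mathcal V$, assumption 3 gives $\|\Sigma(t,a)\|_{\rm F}^2\ge Nt^2+c_4Kn^2\|a\|^2$. This proves the first two bounds. The third holds because $A_I(\ell)$ is feasible in problem (3).

For the last bound, $A'=A_S(\ell)-A_{S'}(\ell)$ belongs to $\mathcal N$. The two orthogonality relations give
$$\langle A',A'\rangle_S=\langle A_{S'}(\ell),A'\rangle_{S'}-\langle A_{S'}(\ell),A'\rangle_S,$$
and inequality (11) applies. ∎

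Define $\zeta_S\in\mathcal V_0$ by $\int\zeta_S\psi=Z\{A_S(\ell_\psi)\}$ for all $\psi\in L^2_{\rm e}$.

**Lemma 4.** Suppose that assumptions 1–3 hold with $n\ge1$. Uniformly over admissible $S$,
$$\|\hat\gamma_S-\gamma-\zeta_S\|_{L^2(D_L)}\le Cb^\alpha. \tag{12}$$
For non-random admissible $S$ and $S'$ and any Hilbert–Schmidt operator $H$ on $L^2_{\rm e}$ with values in a Hilbert space,
$$E\|H\zeta_S\|^2\le CK^{-1}\|H\|_{\rm F}^2,\qquad E\|H(\zeta_S-\zeta_{S'})\|^2\le CK^{-1}\|S-S'\|_{\rm op}^2\|H\|_{\rm F}^2. \tag{13}$$
The constants do not depend on $L$ or $b$. In particular, $E\|\zeta_S\|^2\le Cm/K$.

*Proof.* We use the Bramble–Hilbert lemma for integer or fractional order (Dupont and Scott, 1980), combined with Sobolev embedding and scaling. For $d/2<\alpha\le r+1$ it provides, on each cell, a polynomial $\pi_Q$ of degree at most $r$ with
$$\sup_Q|\gamma-\pi_Q|\le Cb^{\alpha-d/2}|\gamma|_{\alpha,Q}.$$
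Here $|\cdot|_{\alpha,Q}$ is the Sobolev–Slobodeckij seminorm, and $\sum_Q|\gamma|_{\alpha,Q}^2\le C$. Choosing $\pi_{-Q}(h)=\pi_Q(-h)$ gives $\gamma^*\in\mathcal V_0$. By the count bound in assumption 3,
$$\|\gamma-\gamma^*\|_{L^2(D_L)}^2\le Cb^{2\alpha},\qquad\sum_{h_{ii'}\in D_L}(\gamma-\gamma^*)^2(h_{ii'})\le CKn^2b^{2\alpha}.$$
Equations (3) and (4) give
$$\int(\hat\gamma_S-\gamma^*-\zeta_S)\psi=\operatorname{tr}[A_S(\ell_\psi)\{\Sigma_0-\Sigma(\tau,\gamma^*)\}].$$
Only lags in $D_L$ contribute to this trace. By lemma 3 and the Cauchy–Schwarz inequality it is at most $Cb^\alpha\|\psi\|$, which proves inequality (12).

Lemmas 2 and 3 and assumption 2 give $E(\int\zeta_S\psi)^2\le C\|\psi\|^2/K$. For $\zeta_S-\zeta_{S'}$ they give the same bound multiplied by $\|S-S'\|_{\rm op}^2$. Summing over $\psi=H^*f_l$, for an orthonormal basis $(f_l)$, proves inequalities (13). For the last claim, take $H$ to be the projection on $\mathcal V_0$. ∎

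## Appendix B: Proof of theorem 1

The bound for $\hat\beta$ follows from $\operatorname{var}(\hat\beta)\le\|\Sigma_0\|_{\rm op}(X^{\mathrm T}X)^{-1}$.

Put $\zeta=\zeta_I$ and $\Delta=\Gamma_{\hat\gamma_I}-\Gamma$. Since $\|\Gamma_a\|_{\rm op}\le|R_1|^{1/2}\|a\|_{L^2(D_L)}$, inequality (12) gives $\|\Delta-\Gamma_\zeta\|_{\rm op}\le Cb^\alpha$. Apply inequality (13) to the operators $a\mapsto\Gamma_a\varphi_j$, $j\in\mathcal J$, and use inequality (2). The result is
$$E\|\Delta P\|_{\rm F}^2\le C|\mathcal J|(K^{-1}+b^{2\alpha}). \tag{14}$$

Next we control $\|\Gamma_\zeta\|_{\rm op}$. Let $\Phi(\omega)=\int\zeta(h)\cos(\omega^{\mathrm T}h)\,\mathrm dh$ be the Fourier transform of $\zeta$. The operator $\Gamma_\zeta$ is a compression of convolution with $\zeta$, so $\|\Gamma_\zeta\|_{\rm op}\le\sup|\Phi|$. Fix a smooth compactly supported function that equals 1 on $D_L$. Multiplication by it leaves $\zeta$ unchanged, so $\Phi$ equals its convolution with a fixed Schwartz function. Hölder's inequality then gives $\sup|\Phi|\le C\|\Phi\|_{L^q}$, with one constant for all $q\ge2$.

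By lemma 4, $E\Phi(\omega)^2\le C/K$ for every $\omega$. By Plancherel's identity, $\int E\Phi(\omega)^2\,\mathrm d\omega\le Cm/K$. Lemma 2 now yields
$$E\|\Phi\|_{L^q}^q\le q^q(C/K)^{q/2-1}\int E\Phi(\omega)^2\,\mathrm d\omega\le m\,(CqK^{-1/2})^q .$$
Take $q=4+2\log(K)$. Since $m\le CK$,
$$(E\|\Gamma_\zeta\|_{\rm op}^q)^{1/q}\le CK^{-1/2}\log(K). \tag{15}$$
By Markov's inequality, $\|\Delta\|_{\rm op}\le C\{K^{-1/2}\log(K)+b^\alpha\}$ outside an event $\mathcal E$ of probability at most $\exp(-q)\le K^{-2}$.

For $C_0$ sufficiently large, lemma 1 applies outside $\mathcal E$, and inequality (14) bounds that part of the expectation in inequality (7). On $\mathcal E$ we use $\|\hat P-P\|_{\rm F}^2\le2|\mathcal J|$ and $\delta\le|R_1|\gamma(0)\le C$. For the eigenvalues we use $|\hat\lambda_j-\lambda|\le\|\Delta\|_{\rm op}$. By inequality (15) and the Cauchy–Schwarz inequality,
$$E(\|\Delta\|_{\rm op}^2\mathbf 1_{\mathcal E})\le CK^{-2}\log^2(K)+Cb^{2\alpha}.$$
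This proves inequality (7). The last assertion follows from $\|\hat\varphi_j-\varphi_j\|\le\|\hat P-P\|_{\rm F}$. ∎

## Appendix C: Proofs of propositions 1 and 2

### C.1. Proof of proposition 1

Assumption 2 follows from inequality (6). For assumption 3, index the subdomains by integer vectors $z$ and their locations by $s_{z,i}$. For a shift $w\in\mathbb Z^d$ and labels $i$ and $i'$, consider the family of lags $\{s_{z+w,i}-s_{z,i'}\}_z$. If $i\ne i'$, its members involve disjoint pairs of locations and are independent. If $i=i'$ and $w\ne0$, the pairs $\{z,z+w\}$ form disjoint paths. Taking alternate edges splits the family into two parts, each with independent members.

Fix a cell $Q$. Only a bounded number of shifts can produce a lag in $Q$, and each lag falls in $Q$ with probability at most $g_+b^d$. By Chernoff's inequality, a family contributes at most $CKb^d$ lags to $Q$, except with probability $2\exp(-cKb^d)$. Summing over at most $\bar n^2$ pairs of labels gives the count bound.

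For the lower bound, divide $Q$ into a fixed number of equal subcubes. All norms on polynomials of degree at most $r$ are equivalent, so $\sup_Q\|\nabla\pi\|\le Cb^{-1}\sup_Q|\pi|$. The number of subcubes can therefore be chosen, depending only on $d$ and $r$, so that each $\pi$ satisfies $|\pi|\ge\frac12\sup_Q|\pi|$ throughout some subcube.

Let $w$ be an integer vector nearest to the centre of $Q$, so that $Q\subset w+[-\frac34,\frac34]^d$. For distinct $i,i'\le\underline n$ and large $K$, the corresponding family has at least $(K^{1/d}-L)^d\ge K/2$ members. Each has density at least $4^{-d}g_-^2$ on $Q$. Thus the family puts at least $cKb^d$ lags in every subcube, except with probability $C\exp(-cKb^d)$. When this holds for all these families,
$$\sum_{h_{ii'}\in Q}\pi(h_{ii'})^2\ge c\,\underline n(\underline n-1)Kb^d\sup_Q\pi^2\ge cKn^2\int_Q\pi^2 .$$
The numbers of cells and label pairs are bounded by a power of $K$, and $Kb^d/\log(K)\to\infty$. A union bound completes the proof. ∎

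### C.2. Proof of proposition 2

We approximate $\Omega(u)$ by matrices that depend only locally on the design. Bachoc (2014) used localization to obtain limits of similar traces on perturbed grids.

Given the counts and one location, the other locations have intensity between $g_-$ and $\bar ng_+$ on $R$. Hence the intensity of the lags, divided by $K$, is at most $\bar n^2g_+$, and its lower limit at each fixed lag is at least $2g_-$. With Fatou's lemma this gives, for $v\in\mathcal H$,
$$E\|\Sigma(v)\|_{\rm F}^2\le CK\|v\|^2,\qquad\liminf_K K^{-1}E\|\Sigma(v)\|_{\rm F}^2\ge c\|v\|^2. \tag{16}$$

Fix $u=(t,a)\in\mathbb R\times\mathcal W$ and $\epsilon>0$. By inequality (6), the spectrum of $\Sigma_0$ lies in a fixed interval $[\sigma^2,C]$. Approximate the reciprocal function uniformly on this interval by a polynomial $\pi$. Then truncate $\gamma$ and $a$ to a large cube, obtaining $\gamma'$ and $a'$. By inequality (6), these choices can be made so that the symmetric matrix
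$$F=\pi\{\Sigma(\tau,\gamma')\}\,\Sigma(t,a')\,\pi\{\Sigma(\tau,\gamma')\}$$
satisfies, for all $K$ and almost all designs,
$$\|F-\Omega(u)\|_{\rm op}\le\epsilon. \tag{17}$$
The entries of $F$ are bounded. There is a fixed distance such that row $i$ vanishes beyond that distance from $s_i$ and is determined by the relative positions of the locations within it.

Put $\ell^F(v)=(2K)^{-1}\operatorname{tr}\{F\Sigma(v)\}$. Grouping the rows by subdomain gives $\ell^F(v)=K^{-1}\sum_kY_k(v)$. Each $Y_k(v)$ has a bounded number of terms with bounded coefficients, and each lag has a bounded density. Thus $EY_k(v)^2\le C_F\|v\|^2$, where $C_F$ may depend on $u$ and $\epsilon$.

The $Y_k(v)$ have a finite range of dependence. Except for $o(K)$ subdomains near the boundary, they have a common mean $\mathcal I^F(v)$ that does not depend on $K$. Consequently
$$\sup_{\|v\|\le1}|E\ell^F(v)-\mathcal I^F(v)|\to0,\qquad\operatorname{var}\ell^F(v)\le C_F\|v\|^2/K. \tag{18}$$

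By inequalities (16) and (17),
$$E|I_K(u,v)-\ell^F(v)|\le(2K)^{-1}\epsilon\,E\{N^{1/2}\|\Sigma(v)\|_{\rm F}\}\le C\epsilon\|v\|,$$
with $C$ free of $u$ and $\epsilon$. Hence $\mathcal I^F(v)$ is Cauchy as $\epsilon\to0$. Its limit $\mathcal I(u,v)$ satisfies
$$|\mathcal I(u,v)-\mathcal I^F(v)|\le C\epsilon\|v\|,\qquad v\in\mathcal H, \tag{19}$$
and $I_K(u,v)\to\mathcal I(u,v)$ in mean. The limit is symmetric and bilinear on $\mathbb R\times\mathcal W$. Since $I_K(u,u)$ lies between constant multiples of $\|\Sigma(u)\|_{\rm F}^2/K$, inequalities (16) give $c\|u\|^2\le\mathcal I(u,u)\le C\|u\|^2$. The form extends to $\mathcal H$ by density. ∎

## Appendix D: Proof of theorem 2

We may assume that $\alpha\le r+1$. The choices in Section 3.2 give $Kb^{2\alpha}\to0$ and $m=O\{K/\log^2(K)\}$. By proposition 1, with probability tending to 1 the design satisfies assumption 3 for both the main and the pilot partition, as well as assumption 4. We work on this event and apply Appendix A conditionally on the design.

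We shall use the following fact twice. Let $a\in\mathcal W$. Suppose that $a'$ vanishes outside $D_L$ and is constant on each cell, with a value between the infimum and the supremum of $a$ there. Then, uniformly in these values,
$$\|a'-a\|_{\mathcal W}\to0\qquad\text{as }b\to0\text{ and }L\to\infty. \tag{20}$$
Indeed, each term of the sum defining this norm tends to 0 by uniform continuity and is at most twice the corresponding term of $\|a\|_{\mathcal W}$.

### D.1. Removing the dependence of the weights on the responses

The pilot has $m_0=O(k_0^{2d})=o\{\log(K)\}$ coefficients. Before rounding, each has the form $\hat e^{\mathrm T}A\hat e$ with $\|A\|_{\rm F}^2\le Ck_0^d/K$. Its centre $\operatorname{tr}(A\Sigma_0)$ is either $\tau$ or the average of $\gamma$ over the lags in a cell. Let $\bar S$ be the matrix built from these centres. It depends only on the design, and $\|\bar S-\Sigma_0\|_{\rm op}\to0$ by expressions (6) and (20).

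By lemma 2 and Chebyshev's inequality, all the coefficients lie within $K^{-1/4}$ of their centres, except with probability $Cm_0k_0^dK^{-1/2}\to0$. Each rounded coefficient then has at most four possible values. Thus, with probability tending to 1, $\tilde S$ belongs to a set $\mathcal S$ that depends only on the design and satisfies
$$|\mathcal S|\le4^{m_0}=K^{o(1)},\qquad\max_{S\in\mathcal S}\|S-\bar S\|_{\rm op}\le Ck_0^dK^{-1/4}.$$
These matrices are admissible for large $K$, and
$$\sum_{S\in\mathcal S}\|S-\bar S\|_{\rm op}^2\to0. \tag{21}$$

Sum the second bound in (13) over $S\in\mathcal S$, with $S'=\bar S$. This gives $\|H(\zeta_{\tilde S}-\zeta_{\bar S})\|=o_p(K^{-1/2}\|H\|_{\rm F})$ for any non-random sequence of Hilbert–Schmidt operators $H$. Put $\Delta=\Gamma_{\hat\gamma_{\tilde S}}-\Gamma$ and use inequality (12). Taking $H$ to be the projection on $\mathcal V_0$ shows that
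$$\|\Delta\|_{\rm op}=O_p\{(m/K)^{1/2}+b^\alpha\}=o_p(1).$$
Taking $Ha=\Gamma_a\varphi_j$ shows that $\|\Delta\varphi_j\|=O_p(K^{-1/2})$. Inequality (10) and the choice $H=T$ now give
$$K^{1/2}(\tilde\theta-\theta)=K^{1/2}T\zeta_{\bar S}+o_p(1). \tag{22}$$

### D.2. Approximation of the weights by a likelihood score

Fix $x\in\mathcal G$ and let $\ell(v)=\langle Tv,x\rangle$. Let $u_x\in\mathcal H$ satisfy $\ell=\mathcal I(u_x,\cdot)$, so that the variance (8) equals $\mathcal I(u_x,u_x)$. For fixed $u\in\mathbb R\times\mathcal W$ put $A^\circ=\Omega(u)/(2K)$. We claim that
$$K^{1/2}\|A_{\bar S}(\ell)-A^\circ\|_{\rm F}\le C\|u-u_x\|+o_p(1), \tag{23}$$
with $C$ free of $u$.

Take $F$ as in Appendix C.2. Since $L\to\infty$, $F\in\mathcal A$ for large $K$. Summing the variance bound in (18) over an orthonormal basis of $\mathcal V$ gives $E\|\ell^F-E\ell^F\|^2\le C_Fm/K\to0$, where the expectation is over the design and the norm is taken on $\mathcal V$. Together with expressions (18) and (19), this yields
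$$\|\ell-\ell^F\|\le C\|u-u_x\|+C\epsilon+o_p(1).$$
The matrix $A^\dagger=F/(2K)+A_I(\ell-\ell^F)$ is feasible for $\ell$ in problem (3). By lemma 3 and inequality (17),
$$K^{1/2}\|A^\dagger-A^\circ\|_{\rm F}\le C\|u-u_x\|+C\epsilon+o_p(1). \tag{24}$$

Let $\Pi$ be the $\langle\cdot,\cdot\rangle_{\bar S}$-orthogonal projection of the symmetric matrices on $\mathcal N$. Then $A_{\bar S}(\ell)=(I-\Pi)A^\dagger$, so
$$A_{\bar S}(\ell)-A^\circ=(I-\Pi)(A^\dagger-A^\circ)-\Pi A^\circ .$$
The first term is controlled by inequality (24). For the second, expressions (6) and (20) provide $u'\in\mathcal V$ with $\|\Sigma(u-u')\|_{\rm op}\to0$, and hence $\|\Sigma(u-u')\|_{\rm F}=o(K^{1/2})$. Uniformly over $A\in\mathcal N$,
$$\langle A^\circ,A\rangle_{\Sigma_0}=\frac{\operatorname{tr}\{\Sigma(u)A\}}{2K}=\frac{\operatorname{tr}\{\Sigma(u-u')A\}}{2K}=o(K^{-1/2})\|A\|_{\rm F}.$$
Since $\|A^\circ\|_{\rm F}=O(K^{-1/2})$, inequality (11) gives the same bound for $\langle A^\circ,A\rangle_{\bar S}$. Hence $\|\Pi A^\circ\|_{\rm F}=o(K^{-1/2})$. As $\epsilon$ is arbitrary, inequality (23) follows.

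### D.3. The limit distribution

For $u\in\mathbb R\times\mathcal W$ define the score
$$U_K(u)=\frac{e^{\mathrm T}\Omega(u)e-\operatorname{tr}\{\Omega(u)\Sigma_0\}}{2K^{1/2}}=\frac12\sum_{i=1}^N\mu_i(\xi_i^2-1). \tag{25}$$
Here the $\mu_i$ are the eigenvalues of $K^{-1/2}\Sigma_0^{-1/2}\Sigma(u)\Sigma_0^{-1/2}$, and the $\xi_i$ are independent standard normal variables given the design. We have $\max|\mu_i|=O(K^{-1/2})$ and $\frac12\sum\mu_i^2=I_K(u,u)$. By proposition 2 and Lyapunov's theorem, $U_K(u)$ converges in distribution to $N\{0,\mathcal I(u,u)\}$. Linearity in $u$ gives joint convergence, with covariance $\mathcal I$.

The matrix $(I-P_X)A^\circ(I-P_X)-A^\circ$ has rank at most $2p$ and operator norm $O(K^{-1})$. Thus $K^{1/2}Z(A^\circ)=U_K(u)+o_p(1)$, and
$$K^{1/2}\langle T\zeta_{\bar S},x\rangle=U_K(u)+K^{1/2}Z\{A_{\bar S}(\ell)-A^\circ\}+o_p(1).$$
By lemma 2 and inequality (23), the middle term has conditional root mean square at most $C\|u-u_x\|+o_p(1)$. Let $K\to\infty$ and then $u\to u_x$. For every $v\in\mathbb R\times\mathcal W$, the pair $(K^{1/2}\langle T\zeta_{\bar S},x\rangle,U_K(v))$ is therefore asymptotically centred normal. Its variances are $\mathcal I(u_x,u_x)$ and $\mathcal I(v,v)$, and its covariance is
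$$\mathcal I(u_x,v)=\langle Tv,x\rangle. \tag{26}$$

Let $\Pi_l$ project on the first $l$ vectors of an orthonormal basis of $\mathcal G$. By inequality (13),
$$K\,E\|(I-\Pi_l)T\zeta_{\bar S}\|^2\le C\|(I-\Pi_l)T\|_{\rm F}^2,$$
which tends to 0 as $l\to\infty$, uniformly in $K$. This gives tightness. With equation (22), it proves the convergence in part (a).

By equation (8), a component of $\mathbb G$ vanishes only if the corresponding component of $T$ does. For an eigenvalue this is excluded by $\langle\Gamma_\gamma\varphi_j,\varphi_j\rangle=\lambda_j>0$. For an eigenfunction, take $a(h)=\cos(\omega^{\mathrm T}h)$ on $[-1,1]^d$ and 0 elsewhere. Then $\Gamma_a\varphi_j$ is a sinusoid of frequency $\omega$, which is non-zero for all $\omega\ne0$ at which the Fourier transform of $\varphi_j$ does not vanish. These $\omega$ form a non-empty open set. Two such sinusoids with $\omega\ne\pm\omega'$ are linearly independent, so at least one is not a multiple of $\varphi_j$. For that one, $G_j\Gamma_a\varphi_j\ne0$.

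### D.4. The regression coefficients

With $\bar X=N^{-1/2}X$,
$$N^{1/2}(\hat\beta_S-\beta_0)=(\bar X^{\mathrm T}S^{-1}\bar X)^{-1}\bar X^{\mathrm T}S^{-1}e .$$
By assumption 4, the $p\times N$ matrix on the right is Lipschitz in operator norm over admissible $S$. Hence, for $S$ and $S'$ depending only on the design,
$$N\,E\|\hat\beta_S-\hat\beta_{S'}\|^2\le C\|S-S'\|_{\rm op}^2 .$$
Sum this over $S\in\mathcal S$ with $S'=\bar S$, using expression (21), and then apply it to the pair $(\bar S,\Sigma_0)$. This proves the first claim of part (b). The second follows because $(X^{\mathrm T}\Sigma_0^{-1}X)^{1/2}(\hat\beta_{\Sigma_0}-\beta_0)$ is exactly standard normal and $\|\tilde S-\Sigma_0\|_{\rm op}=o_p(1)$. ∎

## Appendix E: Proof of theorem 3

For $a\in\mathcal T$ put $v_a=(a(0),a)$. The covariance matrix under the local alternative is $\Sigma_0+K^{-1/2}\Sigma(v_a)$, and the law of the design is unchanged. In the notation of equation (25) with $u=v_a$, the log-likelihood ratio is
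$$\frac12\sum_{i=1}^N\Big\{\frac{\mu_i\xi_i^2}{1+\mu_i}-\log(1+\mu_i)\Big\}=U_K(v_a)-\frac12\mathcal I(v_a,v_a)+o_p(1). \tag{27}$$
Here we used proposition 2, $\sum|\mu_i|^3=O(K^{-1/2})$ and $\operatorname{var}\{\sum\mu_i^2(\xi_i^2-1)\}=O(K^{-1})$. Inequality (10) with $\Delta=K^{-1/2}\Gamma_a$ gives
$$K^{1/2}(\theta_{K,a}-\theta)\to Tv_a. \tag{28}$$

The vectors $v_a$ form a dense subspace of $\mathcal H$. Indeed, if $a(0)=1$, the vectors corresponding to $h\mapsto a(h/\epsilon)$ converge to $(1,0)$ as $\epsilon\to0$, and $\mathcal T$ is dense in $L^2_{\rm e}$.

We now use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, theorem 3.11.5). It applies to experiments indexed by a linear subspace of a Hilbert space, when the log-likelihood ratios have the form (27) with jointly asymptotically normal scores of covariance $\mathcal I$, and the parameter satisfies expression (28) for a continuous linear $T$. Its conclusion is inequality (9), provided that there is a tight centred Gaussian element whose variance in each direction $x$ is the squared $\mathcal I$-norm of the functional $\langle T\cdot,x\rangle$ on that subspace. By density this variance is given by equation (8), so $\mathbb G$ is such an element.

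Finally, Appendix D.3 and equation (27) show that $K^{1/2}(\tilde\theta-\theta)$ and the log-likelihood ratio converge jointly to a Gaussian limit with the cross-covariance (26). By Le Cam's third lemma, $K^{1/2}(\tilde\theta-\theta)$ converges under the local alternative to $\mathbb G+Tv_a$. Subtracting expression (28) gives the limit $\mathbb G$. For bounded continuous $\rho$, each risk of $\tilde\theta$ in inequality (9) therefore converges to $E\rho(\mathbb G)$. ∎
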